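# A Short Proof of the Fourier Form of the Normalized Maximum Likelihood Code Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suzuki and Yamanishi expressed the normalizing constant of the normalized maximum likelihood distribution through the characteristic function of the maximum likelihood estimator. This paper proves their formula by a double count: the likelihood is integrated, in both orders, over the data–parameter pairs for which the estimate is close to the parameter. The proof exchanges integrals once, with a non-negative integrand, and needs neither the Fourier transform of the likelihood nor the coarea formula. It works under weaker hypotheses and avoids an exchange of integrals that the original hypotheses do not justify by themselves.

## I. Introduction

### A. Background and Our Contribution

Given a family of densities $f(x;\theta)$, the normalized maximum likelihood (NML) code minimizes the worst-case excess length over the best member of the family [3]. Its length is

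$$
-\log f(x;\hat\theta(x))+\log\int f(y;\hat\theta(y))\,dy ,
$$

where $\hat\theta$ is the maximum likelihood estimator (MLE). The second term is hard to evaluate because the dimension of the integral grows with the sample size.

Rissanen [4] found its asymptotic value, and exact values are known for particular models [6]. Suzuki and Yamanishi [1, Theorem 1] gave a general exact formula, an integral over parameters and frequencies. From it they derived Rissanen's expansion and a formula for exponential families.

This paper gives a simpler proof of that theorem. The frequency integral in the formula is the density of the MLE at the true parameter. Both sides are therefore limits of one quantity: the probability that the MLE falls in a small ball around the true parameter, divided by the volume of the ball and integrated over the parameter.

### B. Significance of This Paper

*1) One exchange of integrals:* The argument in [1] Fourier-transforms the weighted likelihood of every data sequence, inverts the transform, and exchanges oscillatory integrals three times. We apply Tonelli's theorem once and let the ball shrink. The limit in the data space needs no estimate, because an average of the likelihood cannot exceed its maximum.

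*2) A complete proof under weaker hypotheses:* The argument in [1] never uses the fact that $\hat\theta$ maximizes the likelihood. Remark 2 shows that the formula is false without this fact, so that argument needs an additional step. Our proof is complete and drops all integrability conditions in $\theta$. It shares with [1] one convention on the value of the likelihood at the MLE, which is tacit there. We state the convention and prove that it is necessary.

### C. Related Work

*1) Exact formulae:* Reducing the complexity to the distribution of an estimator goes back to Barron, Rissanen and Yu [5], who used sufficient statistics. For continuous models, Suzuki, Fukuzawa and Yamanishi [7] proved such a reduction with the coarea formula, and Lau and Choi [8] treated non-smooth Lipschitz estimators in the same way. This route uses Hausdorff measures and needs a Lipschitz estimator with a non-degenerate Jacobian. It also produces a particular version of the density of the MLE, which would still have to be identified with the Fourier integral at the true parameter.

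The Fourier form is developed further in the journal article [2]. We have not examined the proofs there, and our comparisons refer to the text of [1].

*2) Averaging near the true parameter:* Rissanen [4] replaces the parameter by a step function on small cells. Closest to our argument is Dowty [9, Remark 1], who approximates the complexity of an exponential family by a double integral over a neighborhood of the diagonal $\{\hat\theta=\theta\}$, in order to apply Edgeworth expansions. The idea of thickening the diagonal thus appears in his work. What we add is that, at a fixed sample size and without sufficient statistics, maximality of the likelihood turns this idea into a proof of the exact formula.

## II. Normalized Maximum Likelihood Code Length

Fix a sample size $N$, and write $x$ for the whole data sequence in $\mathcal X^N\subset\mathbb R^{DN}$. Let $\Theta\subset\mathbb R^K$ be the parameter domain, called the proper domain in [1]. For $\theta\in\Theta$, let $f(\cdot\,;\theta):\mathcal X^N\to[0,\infty)$ be a probability density. All sets and functions are Borel measurable, and $f$ is jointly so. The MLE $\hat\theta=\hat\theta(x)\in\Theta$ satisfies

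$$
f(x;\theta)\le f(x;\hat\theta(x))\qquad\text{for all }\theta\in\Theta. \tag{1}
$$

**Definition 1.** A *luckiness* [10] is a function $w:\Theta\to[0,\infty)$. The *luckiness parametric complexity* is

$$
C_w=\int f(x;\hat\theta(x))\,w(\hat\theta(x))\,dx\in[0,\infty].
$$

For $w=1$, this is the normalizing constant of the NML distribution. We extend $f(x;\cdot)$ and $w$ by zero outside $\Theta$.

**Definition 2.** For $\theta\in\Theta$, put

$$
\phi_\theta(\xi)=\int f(x;\theta)\,e^{i\xi^\top(\hat\theta(x)-\theta)}\,dx,
\qquad
g(\theta)=\frac1{(2\pi)^K}\int_{\mathbb R^K}\phi_\theta(\xi)\,d\xi ,
$$

where $g(\theta)$ is defined whenever $\phi_\theta$ is integrable.

A function $c$ on $\mathbb R^K$ is *essentially continuous at $t$* if

$$
\operatorname*{ess\,sup}_{|s-t|<\varepsilon}|c(s)-c(t)|\to0\qquad(\varepsilon\to0).
$$

Continuity at $t$ implies this property.

## III. Fourier Form of NML Code Length

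### A. The Theorem and Its Proof

**Assumption 1.**

1. If $\Phi\subset\Theta$ has measure zero, so does $\{x:\hat\theta(x)\in\Phi\}$.
2. For almost every $x$ with $w(\hat\theta(x))>0$, the function $f(x;\cdot)\,w$ is essentially continuous at $\hat\theta(x)$.
3. For almost every $\theta\in\Theta$, the function $\phi_\theta$ is integrable.

Section III-B derives these conditions from those used in [1].

**Theorem 1.** *Under Assumption 1, as an identity in $[0,\infty]$,*

$$
C_w=\int_\Theta w(\theta)\,g(\theta)\,d\theta . \tag{2}
$$

Write $M_\varepsilon[c](t)$ for the mean of $c$ over the ball of radius $\varepsilon$ centered at $t$. We use two textbook facts.

**(F1)** A probability distribution on $\mathbb R^K$ with an integrable characteristic function $\psi$ has the continuous density $t\mapsto(2\pi)^{-K}\int e^{-i\xi^\top t}\psi(\xi)\,d\xi$ [11, §9.5].

**(F2)** If $b$ is bounded, then $M_\varepsilon[b](t)\to b(t)$ as $\varepsilon\to0$ for almost every $t$ [12, §3.4]. At each such $t$, it follows that $M_\varepsilon[bc](t)\to b(t)c(t)$ for *every* $c$ essentially continuous at $t$, since $M_\varepsilon[b\,(c-c(t))](t)\to0$.

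*Proof of Theorem 1.* Fix a positive integer $m$ and a measurable subset $A$ of

$$
A_m=\{\theta\in\Theta:\ |\theta|\le m,\ \ w(\theta)\ge 1/m,\ \ \|\phi_\theta\|_1\le m\}.
$$

For $\theta\in A$, (F1) shows that under $f(\cdot\,;\theta)$ the MLE has a continuous density $p_\theta\le m$, with $p_\theta(\theta)=g(\theta)$.

Integrate $f(x;\theta)$ over the set

$$
\{(x,\theta):\ \theta\in A,\ \ \hat\theta(x)\in A,\ \ |\hat\theta(x)-\theta|<\varepsilon\}
$$

in both orders, and divide by the volume of the ball of radius $\varepsilon$. Tonelli's theorem gives

$$
\int_{\{\hat\theta\in A\}}M_\varepsilon[1_A\,f(x;\cdot)](\hat\theta(x))\,dx
=\int_A M_\varepsilon[1_A\,p_\theta](\theta)\,d\theta . \tag{3}
$$

Let $\varepsilon\to0$. The integrand on the right is at most $m$, and by (F2) it tends to $g(\theta)$ almost everywhere. Bounded convergence applies.

The integrand on the left tends to $f(x;\hat\theta(x))$ almost everywhere. This follows from conditions 1 and 2 and from (F2), with $c=f(x;\cdot)\,w$ and with $b=1/w$ on $A$ and $b=0$ elsewhere. By (1), the integrand never exceeds its limit, so Fatou's lemma gives convergence of the integrals. Hence

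$$
\int_{\{\hat\theta\in A\}}f(x;\hat\theta(x))\,dx=\int_A g(\theta)\,d\theta . \tag{4}
$$

The two sides of (4) thus define the same measure on $A_m$. Integrate $w$ against it and let $m\to\infty$. By condition 3, the sets $A_m$ increase to $\{w>0\}$ up to a null set, which by condition 1 contributes to neither side. Monotone convergence gives (2). ∎

**Corollary 1.** *Suppose that conditions 1 and 3 hold and that $f(x;\cdot)$ is continuous at $\hat\theta(x)$ for almost every $x$. Then (2) holds for every luckiness.*

*Proof.* Apply the proof above with the luckiness equal to $1$ on $\Theta$. The two measures in (4) then agree on all of $\Theta$, and any $w\ge0$ can be integrated against them. ∎

### B. Relation to the Original Hypotheses

The hypotheses printed in [1, Assumption 1] are:

- **(S1)** Condition 1 above holds.
- **(S2)** For every $x$, the function $f(x;\cdot)\,w$ lies in $L^1\cap L^2$.
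- **(S3)** For every $x$, its Fourier transform is integrable.
- **(S4)** $\phi_\theta(\xi)$ is integrable in $\theta$ and $\xi$.

Hypothesis (S4) implies condition 3, whether the integrability is read as joint or separate. By (S2) and (S3), the function $f(x;\cdot)\,w$ agrees almost everywhere with its Fourier inversion integral $F_x$, which is continuous. The proof in [1] evaluates this equality at the MLE, in the first step of its equation (15). It therefore takes

$$
f(x;\hat\theta(x))\,w(\hat\theta(x))=F_x(\hat\theta(x))
\quad\text{for almost every }x\text{ with }w(\hat\theta(x))>0. \tag{5}
$$

This is automatic when the weighted likelihood is taken in its continuous version. Under (S2) and (S3), it is equivalent to condition 2. So Theorem 1 contains the theorem of [1], read with the convention that its own proof uses.

**Remark 1.** Convention (5) does not follow from (S1)–(S4), because the null set on which inversion fails may depend on $x$. For $N=1$, double $f(x;\theta)$ at the points where $\theta=\hat\theta(x)$. By (S1), no distribution changes. The MLE, the hypotheses (S1)–(S4) and the right side of (2) are also unchanged, but $C_w$ doubles.

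The next proposition shows that the convention loses no case in which the formula is true. It is not needed for Theorem 1.

**Proposition 1.** *Assume only (S1)–(S4), and let $G=\int wg\,d\theta$. If $G=\infty$, then (2) holds. If $G<\infty$, then (2) holds if and only if (5) does.*

*Proof.* The limit on the right of (3) did not use condition 2, and the integrand on the left is at most $f(x;\hat\theta)$. So (4) holds with $\ge$ in place of equality. Hence $C_w\ge G$, which settles the case $G=\infty$.

Theorem 1 shows that (5) implies (2). Conversely, suppose $C_w=G<\infty$. By (S1) and (F2) with $c=F_x$, the integrand on the left of (3) tends almost everywhere to $F_x(\hat\theta)/w(\hat\theta)$. This limit is therefore at most $f(x;\hat\theta)$. The integral of $f(x;\hat\theta)$ over $\{\hat\theta\in A\}$ is at most $mC_w$, so dominated convergence applies. Finishing as in Theorem 1, we obtain

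$$
G=\int_{\{w(\hat\theta)>0\}}F_x(\hat\theta)\,dx\le\int f(x;\hat\theta)\,w(\hat\theta)\,dx=C_w .
$$

Equality forces (5). ∎

**Remark 2.** Any proof of (2) from (S1)–(S4) and (5) must use the maximality (1). To see this, let $\gamma$ be the standard normal density. Take $N=1$, $x=(t,y)\in\mathbb R^2$, $\Theta=\mathbb R$, $w=\gamma$, $\sigma_\theta=1+\theta^2$, and

$$
f(t,y;\theta)=\frac1{\sigma_\theta}\,\gamma\!\Big(\frac{t-\theta}{\sigma_\theta}\Big)\cdot(t-\theta)^2\,\gamma\big((t-\theta)^2y\big).
$$

In place of the MLE, use the estimator $t$, whose distribution is $\mathcal N(\theta,\sigma_\theta^2)$. Then (S1) is clear. Each $f(x;\cdot)\,w$ is a Schwartz function, so (S2), (S3) and (5) hold. Since $\phi_\theta(\xi)=e^{-\sigma_\theta^2\xi^2/2}$, we have

$$
\iint|\phi_\theta(\xi)|\,d\xi\,d\theta=\sqrt{2\pi}\int\frac{d\theta}{\sigma_\theta}<\infty ,
$$

which gives (S4). However, $f(t,y;t)=0$. The left side of (2) therefore vanishes, while the right side is positive.

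The step of [1] that fails here is the exchange of the $x$ and $\xi$ integrals. Hypothesis (S3) gives integrability in $\xi$ for each $x$, whereas Fubini's theorem needs joint integrability.

## IV. Asymptotic Formula

For completeness, this section and the next recover the two applications in [1], following the derivations given there. We now show the sample size as a superscript.

**Assumption 2.** The luckiness $w$ is not almost everywhere zero, and the following hold, with the bounds valid for all $N\ge N_0$.

1. For almost every $\theta$, the distribution of $\sqrt N(\hat\theta-\theta)$ under $f(\cdot\,;\theta)$ converges weakly to $\mathcal N(0,I(\theta)^{-1})$, where the Fisher information $I(\theta)$ is positive definite.
2. For almost every $\theta$, the functions $\xi\mapsto|\phi^{(N)}_\theta(\sqrt N\xi)|$ have a common integrable bound.
3. The functions $N^{-K/2}\,w\,g^{(N)}$ have a common integrable bound.

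**Remark 3.** The bounds in [1, Assumption 2] are printed without the factors $\sqrt N$ and $N^{-K/2}w$. We include them because the dominated convergence argument requires them. In particular, $\phi^{(N)}_\theta(\xi)\to1$ for each $\xi$, so the unscaled characteristic functions have no common integrable bound.

**Theorem 2.** *If Assumption 1 holds for all $N\ge N_0$ and Assumption 2 holds, then*

$$
\log C^{(N)}_w=\frac K2\log\frac N{2\pi}+\log\int_\Theta w(\theta)\sqrt{\det I(\theta)}\,d\theta+o(1).
$$

*Proof.* Weak convergence gives $\phi^{(N)}_\theta(\sqrt N\xi)\to\exp(-\tfrac12\xi^\top I(\theta)^{-1}\xi)$. By dominated convergence in $\xi$,

$$
N^{-K/2}g^{(N)}(\theta)=\frac1{(2\pi)^K}\int\phi^{(N)}_\theta(\sqrt N\xi)\,d\xi\ \longrightarrow\ \frac{\sqrt{\det I(\theta)}}{(2\pi)^{K/2}} .
$$

Multiply (2) by $N^{-K/2}$ and apply dominated convergence in $\theta$. The limit is finite and positive, so we may take logarithms. ∎

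## V. Non-asymptotic Formula for Exponential Family

### A. Formula in the Expectation Parameter

Consider independent observations $x_1,\dots,x_N$ with density $h(x_n)\,e^{\eta^\top u(x_n)}/Z(\eta)$, where $h>0$ on $\mathcal X$. Let the expectation parameter $\tau=\nabla\log Z(\eta)$ range over an open set $\Theta$. Assume that it has a continuous inverse $\eta(\tau)$ with values in the interior of $\{Z<\infty\}$.

Suppose also that $\bar u=N^{-1}\sum_n u(x_n)$ lies in $\Theta$ outside a null set of sequences, which we discard. The log-likelihood is concave in $\eta$ and its gradient vanishes at $\eta(\bar u)$, so $\bar u$ is the MLE of $\tau$.

**Theorem 3.** *Suppose that $\xi\mapsto|Z(\eta(\tau)+i\xi/N)|^N$ is integrable for almost every $\tau$. Then, for every luckiness $w$,*

$$
C_w=\frac1{(2\pi)^K}\int_\Theta w(\tau)\int_{\mathbb R^K}e^{-i\xi^\top\tau}\left(\frac{Z(\eta(\tau)+i\xi/N)}{Z(\eta(\tau))}\right)^{N}d\xi\,d\tau .
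$$

*Proof.* By independence, the inner integrand is $\phi_\tau(\xi)$, so condition 3 of Assumption 1 holds. Choose one $\tau$ for which it is integrable. By (F1), $\bar u$ has a density under $f(\cdot\,;\tau)$. Since $f(\cdot\,;\tau)>0$, condition 1 follows. The likelihood is continuous on the open set $\Theta$, so Corollary 1 applies. ∎

### B. Example

For the gamma distribution with known shape $k$ and mean $\tau$, the $N$th power in Theorem 3 equals $(1-i\xi\tau/(kN))^{-kN}$. It is integrable when $kN>1$, and it is the characteristic function of the gamma distribution with shape $kN$ and mean $\tau$. Evaluating that density at $\tau$ gives the known formula [6], [1]

$$
C_w=\frac{(kN)^{kN}e^{-kN}}{\Gamma(kN)}\int_0^\infty\frac{w(\tau)}{\tau}\,d\tau .
$$

The usual choice $w=1_{[a,b]}$, with $0<a<b<\infty$, makes $f(x;\cdot)\,w$ jump at $a$ and $b$. It therefore violates (S3), but Theorem 3 covers it.

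## VI. Conclusion

The Fourier form of the NML code length follows from the double count (3) by letting the radius tend to zero. Fourier analysis serves only to recognize $g(\theta)$ as the density of the MLE at $\theta$. The limit in the data space is controlled by the inequality that defines the MLE, and the formula can fail without that inequality.
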